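# The Gilbert–Varshamov Bound Is Asymptotically Tight if and Only if Every Code Meeting It Achieves Capacity on the Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typical codes of the random Gilbert–Varshamov (RGV) ensemble attain the expurgated exponent. We ask what holds for *all* codes of the ensemble, that is, what minimum distance guarantees by itself. For every alphabet size $q$ and every $0<\delta<1-1/q$, we prove that the asymptotic Gilbert–Varshamov bound is tight at relative distance $\delta$ if and only if every sequence of codes meeting it achieves capacity on the $q$-ary symmetric channel. The same holds within the class of linear codes. For $q=2$, the symmetric channel may be replaced by the erasure channel, or by all binary-input symmetric channels at once. We also prove a constant composition version for convex distance functions. We do not decide whether the binary bound is tight.

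Three further results need no conjecture. All binary codes of relative distance $\delta$ correct random errors beyond the Johnson radius. For square prime powers $q$ and fixed $\delta$, the worst erasure threshold of linear codes is within $O(1/q)$ of their optimal redundancy. On the binary symmetric channel, at every positive rate where expurgation helps, some RGV codes miss the expurgated exponent.

## I. Introduction

There are two classical ways to show that good codes exist. Shannon [1] drew codewords at random and bounded the average error probability, a method that Gallager [2] sharpened at low rates by expurgation. Gilbert [3] and Varshamov [4] chose codewords greedily, subject to a minimum distance. Algebraic geometry improves the resulting Gilbert–Varshamov (GV) rate over large alphabets [5]. Whether the binary GV rate is optimal is a long-standing open problem.

Somekh-Baruch, Scarlett and Guillén i Fàbregas [6] combined the two methods. In their RGV ensemble, each codeword is uniform among the sequences of a type class that are far from all earlier codewords. With a suitable distance function, the ensemble attains the Csiszár–Körner exponent. Truong and Guillén i Fàbregas [7] determined its typical error exponent and proved concentration around it, building on [8], [9]. They closed by suggesting that every code of the ensemble performs as well, asymptotically, as the best known random codes.

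Every code of the prescribed size, composition and distance occurs in the ensemble with positive probability. The suggestion is therefore about what minimum distance implies for random noise, and here even the decoding threshold is unknown. Threshold phenomena were established in [10], [11] and connected to list decoding in [12]. For binary codes of relative distance $\delta$, the best general guarantee recorded in [13] is the Johnson radius
$$J(\delta)=\tfrac12\big(1-\sqrt{1-2\delta}\big).$$
Kougang-Yombi and Hązła [14] passed the Johnson radius for linear codes over larger alphabets. A typical code on the GV bound does much better, since it corrects any fraction $p<\delta$ of random errors.

Alrabiah and Guruswami [13] ask whether every binary linear code of relative distance $\delta$ has this last property. They observe that a positive answer would make the GV bound tight for linear codes. We prove the converse, for linear and for unrestricted codes. Thus a bound on the *size* of the best codes determines the *decoding threshold* of the worst ones.

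### A. Contributions

- In Hamming space, the GV bound is tight at $\delta$ if and only if all codes of relative distance $\delta$ correct every fraction $p<\delta$ of random errors. It suffices to test codes that meet the bound, and for $q=2$ to test them on erasures (Theorem 1).
- An analogous equivalence holds for the RGV ensemble with any convex distance function and a nondegenerate threshold. It also holds for the mutual information distance with uniform binary composition (Theorem 2).
- Without any conjecture, we bound the worst-case threshold in terms of the unknown optimal rate, for binary codes (Theorem 3) and for linear codes under erasures (Theorem 4).
- The suggestion of [7] is false for error exponents on the binary symmetric channel (Theorem 5).

The main argument has two steps. An exchange inequality shows that if the GV bound is tight, then every code is decoded correctly with probability $e^{-o(n)}$ at noise level $\delta$. We then show that, for codes of linear distance, this small chance of success becomes an exponentially small error probability on a slightly better channel.

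### B. Notation

Logarithms are natural, $h$ is the binary entropy, and $[t]_+=\max\{t,0\}$. The input alphabet $\mathcal X$ has $q$ letters. We write $I(P,W)$ for mutual information, $\mathcal T(\cdot)$ for a type class, and $d_H$ for Hamming distance. A maximum over the empty set is zero.

### C. Structure of the Paper

Section II defines reliability and the comparison of channels. Section III describes the codebooks and their basic properties. Section IV contains the two equivalences, and Section V the unconditional results. Auxiliary lemmas are proved in the Appendices.

## II. Preliminaries

Consider a code $\mathcal C\subseteq\mathcal X^n$ and a memoryless channel $W$. Let $P_{\rm e}(\mathcal C,W)$ and $P_{\max}(\mathcal C,W)$ be the average and the maximal error probability, each minimized over decoders.

A family of codes is *reliable* on $W$ if the largest $P_{\rm e}$ among its members of length $n$ tends to zero. It is *exponentially reliable* if there is $E>0$ such that $P_{\max}\le e^{-nE}$ for all sufficiently long members. Sequences of codes may use any infinite set of lengths.

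The $q$-ary symmetric channel $\mathrm{SC}(p)$ changes its input with probability $p$, to a uniformly chosen different letter. For $q=2$ we write $\mathrm{BSC}(p)$. A binary memoryless symmetric (BMS) channel is a BSC whose crossover probability is random and known to the receiver. Examples are the binary erasure channel (BEC) and the binary-input Gaussian channel.

A finite channel is *positive* if all its entries are. In that case let
$$L_W=\max_{a,b,y}\log\frac{W(y|a)}{W(y|b)}.$$
The next definition is a strict form of the "more capable" order of Körner and Marton [15].

**Definition 1.** A channel $W$ *dominates* $V$, with margin $\varepsilon\in(0,1)$, if $W$ is positive, its rows are linearly independent, and
$$(1-\varepsilon)I(P,W)\ge I(P,V)\quad\text{for every input distribution }P.$$

**Lemma 1.**

1. If $0<p<\delta<1-1/q$, then $\mathrm{SC}(p)$ dominates $\mathrm{SC}(\delta)$ with margin $\delta-p$.
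2. If $0<p<1/2$, every BMS channel of capacity greater than $\log2-h(p)$ can be degraded to a channel that dominates $\mathrm{BSC}(p)$.
3. If $V:\mathcal X\to\mathcal X$ is positive, then for every $Q$ the infimum of $I(Q,W)$ over all $W$ dominating $V$ equals $I(Q,V)$.

*Proof:* See Appendix A.

## III. Minimum-Distance Codebooks and Properties

### A. Hamming Space and the RGV Ensemble

Fix $0<\delta<1-1/q$. A *$\delta$-code* is a subset of $\mathcal X^n$ with minimum Hamming distance at least $\delta n$. Let $A_n$ be the largest size of a $\delta$-code, and put
$$R^*(\delta)=\limsup_{n\to\infty}\frac1n\log A_n,\qquad R_{\rm gv}(\delta)=\log q-h(\delta)-\delta\log(q-1).$$
The GV bound states that $R^*(\delta)\ge R_{\rm gv}(\delta)$. A sequence of $\delta$-codes *meets* the bound if its rate tends to $R_{\rm gv}(\delta)$. This number is also the capacity of $\mathrm{SC}(\delta)$. When $q$ is a prime power, $R^*_{\rm lin}(\delta)$ is defined in the same way with linear codes.

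For the setting of [6], [7], fix a distribution $Q$ of full support and types $Q_n\to Q$. Let $d(\boldsymbol x,\boldsymbol x')$ be a symmetric continuous function of the joint type, and fix $\Delta\in\mathbb R$. A *$(d,\Delta)$-code* is a subset of $\mathcal T(Q_n)$ whose distinct words satisfy $d>\Delta$. Define $A_n$ and $R^*(d,\Delta)$ as above, and let
$$R_{\rm gv}(d,\Delta)=\min\{I_P(X;X'):\ P_X=P_{X'}=Q,\ d(P)\le\Delta\}.\tag{1}$$
For $R<R_{\rm gv}(d,\Delta)$ and large $n$, the RGV construction always produces $\lceil e^{nR}\rceil$ codewords [6]. Its possible outputs are exactly the $(d,\Delta)$-codes of that size. We call them the *RGV codes of rate $R$*.

### B. Neighborhoods of a Code

Let $\mathcal V$ be the ambient space, $\mathcal X^n$ or $\mathcal T(Q_n)$. Let $B(\boldsymbol x)$ be the set of $\boldsymbol y\in\mathcal V$ with $d_H(\boldsymbol x,\boldsymbol y)<\delta n$, or with $d(\boldsymbol x,\boldsymbol y)\le\Delta$, respectively. Assume that $\boldsymbol x\in B(\boldsymbol x)$, and write $B(\mathcal D)=\bigcup_{\boldsymbol x\in\mathcal D}B(\boldsymbol x)$.

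**Lemma 2.** For every code $\mathcal C$ with the prescribed distance and every distribution $\pi$ on $\mathcal C$,
$$\sum_{\boldsymbol y\in\mathcal V}\max\{\pi(\boldsymbol x):\ \boldsymbol x\in\mathcal C,\ \boldsymbol y\in B(\boldsymbol x)\}\ge\frac{|\mathcal V|}{A_n}.\tag{2}$$
If $\mathcal C$ is a linear $\delta$-code, $A_n$ may be replaced by the size of any maximal linear $\delta$-code that contains $\mathcal C$.

*Proof:* We first show that
$$|B(\mathcal D)|\ge|\mathcal D|\,|\mathcal V|/A_n\quad\text{for all }\mathcal D\subseteq\mathcal C.\tag{3}$$
Translations, or coordinate permutations, act transitively on $\mathcal V$ and preserve the distance. Let $\mathcal C^*$ be the image of a largest code under a uniformly random element of this group. The set $\mathcal D\cup(\mathcal C^*\setminus B(\mathcal D))$ is again a code, so it has at most $A_n$ words. Hence $|\mathcal D|\le|\mathcal C^*\cap B(\mathcal D)|$. The right side has mean $A_n|B(\mathcal D)|/|\mathcal V|$, which gives (3).

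In the linear case, let $\mathcal C'\supseteq\mathcal C$ be maximal. Every coset of $\mathcal C'$ contains a word of weight less than $\delta n$, since otherwise the span of that coset would be a larger linear $\delta$-code. Choose one such word from each coset, forming a set $\mathcal K$. The sets $\boldsymbol x+\mathcal K\subseteq B(\boldsymbol x)$, for $\boldsymbol x\in\mathcal C$, are disjoint and have size $q^n/|\mathcal C'|$. This gives (3) with $|\mathcal C'|$ in place of $A_n$.

Finally, the left side of (2) equals $\int_0^\infty|B(\{\pi>t\})|\,dt$, while $\int_0^\infty|\{\pi>t\}|\,dt=1$. ∎

Inequality (3) is known for independent sets of vertex-transitive graphs. It appears in the work of Zhang [16] and rests on the averaging idea of Albertson and Collins [17]. We use it as a lower bound on the probability of correct decoding.

### C. From a Small Chance of Success to Reliability

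Let $\boldsymbol X$ have distribution $\pi$ on $\mathcal C$, and let $\boldsymbol Y$ be the output of a channel $V$. Define the least probability of success and the largest equivocation by
$$\mathsf S(\mathcal C,V)=\min_\pi\sum_{\boldsymbol y}\max_{\boldsymbol x\in\mathcal C}\pi(\boldsymbol x)V(\boldsymbol y|\boldsymbol x),\qquad \mathsf H(\mathcal C,V)=\max_\pi H(\boldsymbol X|\boldsymbol Y).$$
Optimizing over priors replaces the symmetry that a nonlinear code lacks.

**Lemma 3.** If $V$ is positive and $\mathsf S(\mathcal C,V)\ge2e^{-n\gamma}$, then
$$\mathsf H(\mathcal C,V)\le n\big(\gamma+L_V\sqrt{2\gamma}\big).$$

*Proof:* See Appendix B.

This is a concentration statement in the spirit of the local converse of Ahlswede and Dueck [18]. The next lemma differentiates with respect to an erasure probability, as is done in area theorems [19].

Let $W_t$ be $W$ followed by an erasure of probability $t$. If the rows of $W$ are linearly independent, let $b_W>0$ be the least $\ell_1$ distance from a row to the convex hull of the other rows. Put $c_W=\frac12b_W^2e^{-2L_W}$.

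**Lemma 4.** Let $W$ be positive with linearly independent rows, and let $0<\varepsilon<1$. If $\mathcal C$ has minimum Hamming distance at least $\delta n$, then
$$P_{\max}(\mathcal C,W)\le\exp\Big\{-\frac n{2L_W^2}\Big[c_W\delta^2\varepsilon-\frac1n\mathsf H(\mathcal C,W_\varepsilon)\Big]_+^2\Big\}.$$

*Proof:* See Appendix C.

**Proposition 1.** Let $V$ be positive, and let $W$ dominate $V$ with margin $\varepsilon$. If $\mathcal C$ has minimum Hamming distance at least $\delta n$ and $\mathsf S(\mathcal C,V)\ge2e^{-n\gamma}$, then
$$P_{\max}(\mathcal C,W)\le\exp\Big\{-\frac n{2L_W^2}\big[c_W\delta^2\varepsilon-\gamma-L_V\sqrt{2\gamma}\big]_+^2\Big\}.\tag{4}$$

*Proof:* We have $I(P,W_\varepsilon)=(1-\varepsilon)I(P,W)\ge I(P,V)$ for every $P$. Replace $V$ by $W_\varepsilon$ one coordinate at a time. If $\boldsymbol Y_{\sim i}$ denotes the outputs other than the $i$-th, then
$$I(\boldsymbol X;\boldsymbol Y)=I(\boldsymbol X;\boldsymbol Y_{\sim i})+I(X_i;Y_i|\boldsymbol Y_{\sim i}).$$
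The replacement at $i$ leaves the first term unchanged and cannot decrease the second. Thus $\mathsf H(\mathcal C,W_\varepsilon)\le\mathsf H(\mathcal C,V)$. Now apply Lemmas 3 and 4. ∎

## IV. Capacity and Tightness of the Gilbert–Varshamov Bound

**Theorem 1.** Let $q\ge2$ and $0<\delta<1-1/q$. The following statements are equivalent.

- **(a)** $R^*(\delta)=R_{\rm gv}(\delta)$.
- **(b)** The family of all $\delta$-codes is exponentially reliable on $\mathrm{SC}(p)$ for every $0<p<\delta$.
- **(c)** Every sequence of $\delta$-codes meeting the GV bound is reliable on $\mathrm{SC}(p)$ for every $0<p<\delta$.

For $q=2$, they are also equivalent to each of the following.

- **(d)** The family of all $\delta$-codes is exponentially reliable on every BMS channel of capacity greater than $R_{\rm gv}(\delta)$.
- **(e)** Every sequence of $\delta$-codes meeting the GV bound is reliable on every BEC of capacity greater than $R_{\rm gv}(\delta)$.

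If $q$ is a prime power, the same equivalences hold with all codes linear and with $R^*_{\rm lin}$ in place of $R^*$.

The implication from (b) to (a) is the observation of [13]. The theorem shows that the question asked there is exactly the GV conjecture for binary linear codes.

The implication from (e) to (d) has no counterpart for an individual sequence of codes. There are linear codes that achieve capacity on the BEC and do not achieve it on the BSC [20].

The equivalence is also stable. Let $p^*(\delta)$ be the supremum of those $p<1-1/q$ for which the family of all $\delta$-codes is reliable on $\mathrm{SC}(p)$.

**Corollary 1.** Let $\gamma=R^*(\delta)-R_{\rm gv}(\delta)$. There are explicit constants $c_1,c_2>0$, depending only on $q$ and $\delta$, such that
$$c_1\gamma\le\delta-p^*(\delta)\le c_2\sqrt\gamma .$$

**Corollary 2.**

1. A sequence of maximal binary linear $\delta$-codes that meets the GV bound is exponentially reliable on every BMS channel of capacity greater than $R_{\rm gv}(\delta)$.
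2. For every square prime power $q\ge49$, there is an interval of $\delta$ on which some linear codes meet the GV bound but have error probability tending to one on $\mathrm{SC}(p)$ for some $p<\delta$.

Binary lexicodes are linear and maximal [21]. By part 1, at each $\delta$ they either exceed the GV rate along a subsequence or achieve capacity on all BMS channels.

For general distance functions we make two assumptions. Let $P_{\rm diag}$ be the law of $(X,X)$ with $X\sim Q$.

- **(A1)** $d(P_{\rm diag})<\Delta<d(Q\times Q)$.
- **(A2)** There is a positive channel $V$ such that every minimizer in (1) equals $Q\times V$, up to a permutation of the output letters.

If $d$ is convex, and in particular if it is additive, then (A1) implies (A2). Indeed, the feasible set in (1) is then convex and contains a positive distribution. The objective $2H(Q)-H(P)$ is strictly convex and has infinite slope at the boundary of the simplex, so its minimizer is unique and positive. This covers the Hamming and Lee distances and every finite Bhattacharyya distance.

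Both assumptions also hold for the choice $d(P)=-I_P(X;X')$ of [6], [7], when $Q$ is uniform binary and $-\log2<\Delta<0$. The two minimizers are then BSCs with complementary crossover probabilities.

**Theorem 2.** Under (A1) and (A2), the following statements are equivalent.

- **(a)** $R^*(d,\Delta)=R_{\rm gv}(d,\Delta)$.
- **(b)** The family of all $(d,\Delta)$-codes is exponentially reliable on every channel that dominates $V$.
- **(c)** For every $0<R<R_{\rm gv}(d,\Delta)$, the family of all RGV codes of rate $R$ is reliable on every channel that dominates $V$.

By Lemma 1, these channels have $I(Q,W)$ arbitrarily close to $I(Q,V)=R_{\rm gv}(d,\Delta)$. Statement (c) therefore says that all codes of the ensemble approach the constant composition capacity of these channels.

### A. Proof of Theorem 1 and Its Corollaries

*1) Tightness implies reliability.* Let $V=\mathrm{SC}(\delta)$. The likelihood $V(\boldsymbol y|\boldsymbol x)$ decreases with $d_H(\boldsymbol x,\boldsymbol y)$. Hence, for $\boldsymbol y\in B(\boldsymbol x)$,
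$$V(\boldsymbol y|\boldsymbol x)\ge\Big(\frac\delta{q-1}\Big)^{\delta n}(1-\delta)^{(1-\delta)n}=q^{-n}e^{nR_{\rm gv}(\delta)}.$$
By Lemma 2, every $\delta$-code satisfies
$$\mathsf S(\mathcal C,V)\ge e^{nR_{\rm gv}(\delta)}/A_n.\tag{5}$$
Under (a), the right side is at least $e^{-o(n)}$. Proposition 1 then applies with $\gamma=o(1)$, uniformly over all $\delta$-codes. Parts 1 and 2 of Lemma 1 give (b) and (d). These imply (c) and (e), respectively.

*2) Reliability implies tightness.* Suppose that $\gamma=R^*(\delta)-R_{\rm gv}(\delta)>0$, and take $\delta$-codes whose rate tends to $R^*(\delta)$. Put $s=\gamma/(2\log q)$. Keep the words that share the most frequent prefix of length $\lfloor sn\rfloor$. The remaining rate is at least $R_{\rm gv}(\delta)+\gamma/2-o(1)$, so a further subcode meets the GV bound.

This subcode is constant on $\lfloor sn\rfloor$ coordinates. By the strong converse [22], its error probability tends to one on every discrete memoryless channel of capacity less than $R_{\rm gv}(\delta)/(1-s)$. Thus (c) and (e) fail.

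*3) Linear codes.* In step 1, use the last sentence of Lemma 2. In step 2, take the zero prefix and a linear subcode. ∎

*Proof of Corollary 1:* Bounded-distance decoding gives $p^*\ge\delta/2$. The converse to the coding theorem gives $R_{\rm gv}(p^*)\ge R_{\rm gv}(\delta)+\gamma$. By convexity of $R_{\rm gv}$, the lower bound holds with $c_1=1/|R_{\rm gv}'(\delta/2)|$.

Let $c>0$ be the minimum of $c_W$ over $W=\mathrm{SC}(p)$ with $\delta/2\le p\le\delta$. By (4), (5) and Lemma 1, all $\delta$-codes are reliable on such a channel once
$$c\,\delta^2(\delta-p)>\gamma+L_V\sqrt{2\gamma}.$$
Since $\gamma\le\log q$, we may take $c_2=(\sqrt{\log q}+\sqrt2L_V)/(c\,\delta^2)$. ∎

*Proof of Corollary 2:* For a maximal linear code, (5) holds with $|\mathcal C|$ in place of $A_n$, and step 1 gives part 1. For part 2, we have $R^*_{\rm lin}>R_{\rm gv}$ on an interval by [5], and step 2 applies. ∎

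### B. Proof of Theorem 2

Write $R_{\rm gv}$ for the value of (1). It is positive by (A1). By (A1) and continuity, there is $\delta_0>0$ such that, for large $n$, words of $\mathcal T(Q_n)$ at Hamming distance less than $\delta_0n$ satisfy $d\le\Delta$. Thus $\boldsymbol x\in B(\boldsymbol x)$, and every $(d,\Delta)$-code has minimum Hamming distance at least $\delta_0n$.

*1) (a) implies (b).* Fix a code and a prior $\pi$. For a joint type $P$ with marginals $Q_n$, let
$$\Sigma(P)=\sum_{\boldsymbol y}\max\{\pi(\boldsymbol x):(\boldsymbol x,\boldsymbol y)\in\mathcal T(P)\}.$$
There are polynomially many joint types. By Lemma 2 and (a), some $P$ with $d(P)\le\Delta$ satisfies
$$\Sigma(P)\ge e^{n(H(Q)-R_{\rm gv})-o(n)}.\tag{6}$$
Here and below, the error terms are uniform in the code and the prior.

Replacing the maximum by a sum gives $\Sigma(P)\le e^{nH_P(X'|X)}$. Hence $I_P(X;X')\le R_{\rm gv}+o(1)$. By compactness, $P$ lies within $o(1)$ of a minimizer of (1). By (A2), this minimizer is $Q\times V'$, where $V'$ is $V$ with its outputs relabeled.

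Since $V'$ is positive, every pair in $\mathcal T(P)$ satisfies
$$V'(\boldsymbol y|\boldsymbol x)\ge e^{-n(H(Q)-R_{\rm gv})-o(n)}.$$
Together with (6), this shows that the probability of correct decoding on $V'$ is at least $e^{-o(n)}$. Relabeling outputs does not change that probability, so $\mathsf S(\mathcal C,V)\ge e^{-o(n)}$. Proposition 1 gives (b), and (b) clearly implies (c).

*2) (c) implies (a).* Suppose that some $(d,\Delta)$-codes have rate tending to $R_{\rm gv}+\gamma$, with $\gamma>0$. Put $s=\gamma/(2\log q)$, and choose a uniformly random set $S$ of $\lfloor sn\rfloor$ coordinates.

The composition of each codeword outside $S$ converges to $Q$ in probability. Hence, for some $S$, at least half of the codewords have composition $Q+o(1)$ outside $S$. Among these, keep the words that share the most frequent restriction to $S$. The resulting code has rate above $R_{\rm gv}$ for large $n$. It is constant on $S$ and has constant composition $Q+o(1)$ outside $S$.

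By Lemma 1, we can choose $W$ dominating $V$, and then $R$, so that
$$(1-s)I(Q,W)<R<R_{\rm gv}.$$
Any subcode with $\lceil e^{nR}\rceil$ words is an RGV code of rate $R$. By the strong converse for constant composition codes [22], its error probability on $W$ tends to one. Thus (c) fails. ∎

## V. Unconditional Properties

### A. Binary-Input Symmetric Channels

Let $q=2$, and put $g(u)=h\big((1-\sqrt{1-u})/2\big)$. For $0<p<1/2$ and $z=4p(1-p)$, define
$$\psi_p(t)=g\Big(\frac{z^2}{z-2t(1-z)}\Big)-h(p),\qquad0\le t\le z/2.$$

**Theorem 3.** Let $0<\delta<1/2$, $J(\delta)\le p<1/2$ and $0<R<\psi_p(\delta)$. Then the binary $\delta$-codes of rate at most $R$ are exponentially reliable on every BMS channel of capacity greater than $\log2-h(p)$. Moreover,
$$p^*(\delta)>J(\delta),\qquad R^*(\delta)\le\log2-h(p^*(\delta))\le\frac{R^*(\delta)}{2\delta}.\tag{7}$$

As $\delta\to1/2$, the capacity needed by the worst code is therefore $(1+o(1))R^*(\delta)$, whatever the value of $R^*(\delta)$. The proof adds a rate constraint to the posterior sampling argument of [13].

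*Proof:* First consider one use of $\mathrm{BSC}(p)$ with a Bernoulli$(\omega)$ input. Let $\beta=1-2\omega$ and $u=1-(1-z)\beta^2$. The mutual information is $g(u)-h(p)$. A sample from the posterior differs from the input with probability
$$t(\omega)=\frac{(1-\beta^2)z}{2u}=\frac z{2(1-z)}\Big(1-\frac zu\Big).\tag{8}$$
Thus the mutual information equals $\psi_p(t(\omega))$.

The function $\psi_p$ is strictly increasing. To see that it is convex, note that $v=1/u$ is affine in $t$. With $s=\sqrt{1-1/v}$,
$$\frac d{dv}g(1/v)=-\frac{1-s^2}2\cdot\frac{(1-s^2)\operatorname{artanh}s}s=-\frac{1-s^2}2\Big(1-\sum_{k\ge1}\frac{2s^{2k}}{4k^2-1}\Big),$$
and this increases with $v$.

Now take any prior on the code, and let $\boldsymbol X'$ be a sample from the posterior given the output $\boldsymbol Y$ of $\mathrm{BSC}(p)$. Put
$$\omega_i=\mathbb P[X_i=1\mid\boldsymbol Y_{\sim i}],\qquad\bar t=\frac1n\sum_i\mathbb E\,t(\omega_i).$$
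Then $\mathbb E\,d_H(\boldsymbol X,\boldsymbol X')=n\bar t$. The chain rule and Jensen's inequality give
$$nR\ge I(\boldsymbol X;\boldsymbol Y)\ge\sum_i\big[H(Y_i|\boldsymbol Y_{\sim i})-h(p)\big]\ge n\psi_p(\bar t).$$
Distinct codewords differ in at least $\delta n$ places, so
$$\mathbb P[\boldsymbol X'=\boldsymbol X]\ge1-\psi_p^{-1}(R)/\delta>0.$$
Hence $\mathsf S(\mathcal C,\mathrm{BSC}(p))$ is bounded below by a positive constant. Proposition 1 and Lemma 1 prove the first assertion.

At $p=J(\delta)$ we have $\psi_p(\delta)=\log2-g(2\delta)$. The second linear programming bound [23] states that
$$R^*(\delta)\le\log2+g(w^2)-g(w^2+2\delta w+2\delta),\qquad0\le w\le1-2\delta.$$
At $w=0$ the right side equals $\log2-g(2\delta)$ and has negative derivative. So $R^*(\delta)<\psi_p(\delta)$ at $p=J(\delta)$, and by continuity also for some larger $p$. This proves $p^*>J(\delta)$.

Finally, $\log2-g(1-x)$ is a power series in $x$ with nonnegative coefficients and no constant term. Together with (8) and $u\ge z$, this gives
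$$\psi_p(t(\omega))\ge(1-\beta^2)\big(\log2-h(p)\big)\ge2t(\omega)\big(\log2-h(p)\big).$$
If the last inequality in (7) failed, the first assertion would therefore apply to all long $\delta$-codes at some $p>p^*$, a contradiction. The remaining inequality in (7) is the converse to the coding theorem. ∎

### B. Erasure Channels

The optimal rate also governs the threshold over large fields, where the GV bound is not tight. Let $\theta^*(\delta)$ be the supremum of the erasure probabilities at which the family of all linear $\delta$-codes over $\mathbb F_q$ is reliable.

**Theorem 4.** Let $q$ be a prime power and $0<\delta<1-1/q$. Put $r=R^*_{\rm lin}(\delta)/\log q$ and $\sigma=1-\delta-r$. Then
$$1-r-\sigma^2/\delta\le\theta^*(\delta)\le1-r.$$

For square $q$ we have $\sigma\le1/(\sqrt q-1)$ by [5]. For fixed $\delta$, optimal linear codes are then within $O(1/q)$ of erasure capacity, in $q$-ary units. The trivial estimate $\theta^*\ge\delta$ gives only $O(1/\sqrt q)$.

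*Proof:* The upper bound is the converse to the coding theorem. For the lower bound, take $\theta^*<\theta_0<\theta<1$ and a sequence of linear $\delta$-codes whose error probability at $\theta_0$ stays bounded away from zero. Let $S$ be the erased set at erasure probability $\theta$, and let $\nu(S)$ be the dimension of the subcode supported in $S$.

We claim that $\mathbb P[\nu(S)>0]\to1$, which is the threshold effect of [10]. Suppose not. Since $\nu$ is 1-Lipschitz, McDiarmid's inequality [24] gives $\nu(S)\le n^{2/3}$ with probability tending to one along a subsequence. Retain each erasure with probability $\theta_0/\theta$. On that event, the expected number of nonzero codewords supported in the retained set is at most $q^{n^{2/3}}(\theta_0/\theta)^{\delta n}\to0$. This contradicts the choice of the codes.

Call a coordinate $i$ *spanned* if the $i$-th column of a parity-check matrix lies in the span of the columns indexed by $S\setminus\{i\}$. This event is independent of whether $i\in S$. If $\nu(S)>0$, at least $\delta n$ elements of $S$ are spanned. So the expected number of spanned coordinates outside $S$ is at least $kn-o(n)$, where
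$$k=(1-\theta)\delta/\theta.$$

There is therefore a set $S$ of size $\theta n+o(n)$ that spans $kn-o(n)$ further columns. The codewords supported on these positions form a linear code of length $(\theta+k)n+o(n)$, dimension at least $kn-o(n)$, and distance at least $\delta n$.

Put $t=\theta-\delta>0$. Puncturing $\delta(1-\theta-k)n/(1-\delta)-o(n)$ positions leaves a $\delta$-code of the same dimension and of length $(k+t)n/(1-\delta)+o(n)$. Hence $r\ge(1-\delta)k/(k+t)$, which is equivalent to $t\ge\sigma(k+t)/(1-\delta)$. Also,
$$k+t=1-\delta-\frac{(1-\theta)t}\theta\ge(1-\delta)\Big(1-\frac t\delta\Big).$$
It follows that $t\ge\sigma\delta/(\delta+\sigma)\ge\sigma-\sigma^2/\delta$. Now let $\theta\downarrow\theta^*$. ∎

### C. Error Exponents

By Theorem 2, the capacity version of the suggestion in [7] is equivalent to tightness of a GV bound. The version for exponents is false.

For $0<R<\log2$, let $\delta\in(0,1/2)$ solve $R=\log2-h(\delta)$. On $\mathrm{BSC}(p)$ with $0<p<1/2$, put $Z=2\sqrt{p(1-p)}$. Expurgation improves on random coding exactly when $\delta>Z/(1+Z)$. In that range $E_{\rm ex}(R)=\delta\log(1/Z)$ [2], [8].

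**Theorem 5.** For every $0<R<\log2$ there is $\kappa>0$ with the following property. Let $Q$ be uniform binary, $d=-I$ and $\Delta=-(R+2\eta)$, where $0<2\eta<\log2-R$. Then there is a sequence of RGV codes of rate $R$ such that, on every BSC with $\delta>Z/(1+Z)$,
$$P_{\rm e}\ge\exp\{-n(E_{\rm ex}(R)-\kappa)-o(n)\}.$$

*Proof:* We start from the construction of Ashikhmin, Barg and Vlăduţ [25]. Let $\ell$ be an even power of $2$. There are curves over $\mathbb F_\ell$ with $N\to\infty$ rational points and genus $g_N\le(1+o(1))N/(\sqrt\ell-1)$ [26]. By Weil's bound, such a curve has at most $(\sqrt\ell+1)^{2g_N}$ divisor classes of each degree.

Put $a=\lfloor(1-2\delta)N\rfloor$. Some class contains
$$K\ge\binom Na(\sqrt\ell+1)^{-2g_N}$$
sums of $a$ distinct rational points. The evaluation code of this class has minimum distance $N-a$ and at least $K$ words of that weight.

Concatenate this code with the Hadamard code of length $\ell$, and append to each word its complement. The result $\mathcal C_0$ has length $n=2\ell N$, uniform composition and at most $\ell^N$ words. All its distances lie in $[w,n/2]$, where $w=\ell(N-a)=\delta n+O(1)$ is even and $w\ge\delta n$. Every word has the same number, at least $K$, of neighbors at distance $w$.

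Fix $\ell$ so large that $|\mathcal C_0|\le e^{nR/2}$ and $K\ge e^{\kappa n}$ for some $\kappa>0$ and all large $N$. Distinct words of $\mathcal C_0$ have empirical mutual information at most $R$, so $\mathcal C_0$ is a $(d,\Delta)$-code.

Let $M=\lceil e^{nR}\rceil$. For large $n$, any $M$ words exclude at most a fraction $e^{-n\eta}$ of the type class. Hence, given any partial code, some coordinate permutation of $\mathcal C_0$ has at most this fraction of its words excluded. Add the remaining words of that copy, and repeat while the size is at most $M-|\mathcal C_0|$. Then complete the code greedily to $M$ words. This RGV code contains at least $MK/2$ ordered pairs at distance $w$ that lie in a common copy.

For such a pair $(\boldsymbol x,\boldsymbol x')$, consider the event that the channel flips exactly $w/2$ of the positions where they differ and $\lfloor p(n-w)\rfloor$ other positions. Given $\boldsymbol x$, its probability is $Z^we^{-o(n)}$. On this event, the output is equally far from both words, at distance $\tau n+O(1)$, where $\tau=\delta/2+p(1-\delta)$.

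The condition $\delta>Z/(1+Z)$ is equivalent to $\tau<J(\delta)$. As in [27], the Johnson bound then shows that, for fixed $\boldsymbol x$, each output lies in only $O(1)$ of these events. So, with average probability at least $KZ^we^{-o(n)}$, another codeword has exactly the same likelihood as the transmitted one. Any decoder errs with at least half of this probability. ∎

## VI. Conclusions

In Hamming space, minimum distance alone makes the codes on the GV bound capacity achieving on the symmetric channel precisely when that bound cannot be improved. A binary counterexample to the GV conjecture therefore need not have a high rate. Any sequence of codes of relative distance $\delta$ that is unreliable on some $\mathrm{BSC}(p)$ with $p<\delta$ would suffice. Minimum distance does not, however, guarantee the expurgated exponent.

We have not determined the worst-case threshold when the GV bound fails. It remains open whether the capacity of $\mathrm{SC}(p^*(\delta))$ always equals $R^*(\delta)$. That equality would imply that optimal codes always achieve capacity.

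## Appendix A: Proof of Lemma 1

*Part 1.* The channel $\mathrm{SC}(\delta)$ is obtained from $\mathrm{SC}(p)$ by replacing the output with a uniform letter with probability
$$\frac{\delta-p}{1-1/q-p}\ge\delta-p.$$
Mutual information is convex in the channel, which gives the margin. The matrix of $\mathrm{SC}(p)$ is positive and invertible.

*Part 2.* Round the random crossover probability up to a fine finite grid in $(0,1/2]$. This degrades the channel to a positive BMS channel $W$ whose capacity still exceeds $\log2-h(p)$. Its two rows are distinct, hence linearly independent.

For small $\varepsilon$, the BMS channel $W_\varepsilon$ also has capacity above $\log2-h(p)$. Its random crossover probability $T$ therefore satisfies $\mathbb E\,h(T)\le h(p)$. Let $*$ denote binary convolution. The function $v\mapsto h(\omega*h^{-1}(v))-v$ is nonincreasing by data processing, and it is convex by Mrs. Gerber's lemma [28]. Hence
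$$\mathbb E\big[h(\omega*T)-h(T)\big]\ge h(\omega*p)-h(p),$$
which is the required inequality for a Bernoulli$(\omega)$ input. This extremal property of the BSC is known; see [29].

*Part 3.* Domination implies $I(Q,W)\ge I(Q,V)$. Conversely, write $V=(1-v)V'+vU$, where $v>0$, $V'$ is positive and $U$ has uniform rows. Let $S$ be a positive symmetric channel so close to the identity that $S^{-1}V'$ is stochastic. Convexity and data processing give $I(P,V)\le(1-v)I(P,S)$.

Let $W$ use $S$ with probability $t\in(0,1)$ and $V$ otherwise, and reveal which was used. Then $W$ is positive, its rows are linearly independent, and
$$I(P,W)\ge\Big(1+\frac{tv}{1-v}\Big)I(P,V).$$
So $W$ dominates $V$, and $I(Q,W)\to I(Q,V)$ as $t\to0$. ∎

## Appendix B: Proof of Lemma 3

We first record a property of every positive channel. Write $\pi(\boldsymbol x|\boldsymbol y)$ for the posterior and $F_{\boldsymbol x}(\boldsymbol y)=-\log\pi(\boldsymbol x|\boldsymbol y)$. Direct differentiation gives
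$$\frac{\partial H(\boldsymbol X|\boldsymbol Y)}{\partial\pi(\boldsymbol x)}=\mathbb E\big[F_{\boldsymbol x}(\boldsymbol Y)\mid\boldsymbol X=\boldsymbol x\big].$$
By positivity, this derivative tends to $+\infty$ as $\pi(\boldsymbol x)\to0$. A maximizing prior therefore has full support, and all these derivatives are equal there. Their average under $\pi$ is the equivocation. So a maximizing prior satisfies
$$\mathbb E\big[F_{\boldsymbol x}(\boldsymbol Y)\mid\boldsymbol X=\boldsymbol x\big]=\mathsf H(\mathcal C,V)\quad\text{for every }\boldsymbol x\in\mathcal C.\tag{9}$$

Fix this prior and put $F=F_{\boldsymbol X}(\boldsymbol Y)$. The probability that a decoder is correct and $F>n\gamma$ is at most $e^{-n\gamma}$. Hence
$$2e^{-n\gamma}\le\mathsf S(\mathcal C,V)\le\mathbb P[F\le n\gamma]+e^{-n\gamma}.$$

Changing one output letter changes each ratio $V(\boldsymbol y|\boldsymbol x')/V(\boldsymbol y|\boldsymbol x)$ by a factor of at most $e^{2L_V}$. It therefore changes $F_{\boldsymbol x}$ by at most $2L_V$. There is nothing to prove if $\mathsf H(\mathcal C,V)\le n\gamma$. Otherwise, (9) and McDiarmid's inequality, applied for each $\boldsymbol x$, give
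$$e^{-n\gamma}\le\mathbb P[F\le n\gamma]\le\exp\Big\{-\frac{(\mathsf H(\mathcal C,V)-n\gamma)^2}{2nL_V^2}\Big\}.$$
Rearranging proves the lemma. ∎

## Appendix C: Proof of Lemma 4

We may assume $|\mathcal C|\ge2$. Let $\pi$ attain $\mathsf H(\mathcal C,W_\varepsilon)$, and fix the transmitted word $\boldsymbol x$. For an output $\boldsymbol y$ that may contain erasures, define
$$G(\boldsymbol y)=\log\sum_{\boldsymbol x'\in\mathcal C\setminus\{\boldsymbol x\}}\frac{\pi(\boldsymbol x')}{\pi(\boldsymbol x)}\prod_{i\text{ not erased}}\frac{W(y_i|x_i')}{W(y_i|x_i)}.\tag{10}$$
Let $\phi(t)$ be the mean of $G$ when $\boldsymbol x$ is sent over $W_t$. Since $G\le F_{\boldsymbol x}$, identity (9) for the positive channel $W_\varepsilon$ gives $\phi(\varepsilon)\le\mathsf H(\mathcal C,W_\varepsilon)$.

Normalizing the terms of (10) gives a distribution on $\mathcal C\setminus\{\boldsymbol x\}$. Let $\mu_i$ be its $i$-th marginal. Let $\nu_i$ be the same marginal computed with coordinate $i$ erased.

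Revealing $y_i$ changes $G$ by $\log\big((\nu_iW)(y_i)/W(y_i|x_i)\big)$. Differentiating in the erasure probability of each coordinate, and then using Pinsker's inequality, gives
$$\phi'(t)=\sum_i\mathbb E\,D\big(W(\cdot|x_i)\,\big\|\,\nu_iW\big)\ge\frac{b_W^2}2\sum_i\mathbb E\big(1-\nu_i(x_i)\big)^2.$$

By Bayes' rule, $\mu_i(a)\le e^{L_W}\nu_i(a)$ for every letter $a$. Hence $1-\nu_i(x_i)\ge e^{-L_W}(1-\mu_i(x_i))$. Every word in the sum (10) is at distance at least $\delta n$ from $\boldsymbol x$, so $\sum_i(1-\mu_i(x_i))\ge\delta n$. The Cauchy–Schwarz inequality now yields $\phi'(t)\ge c_W\delta^2n$. Therefore
$$\phi(0)\le\mathsf H(\mathcal C,W_\varepsilon)-c_W\delta^2\varepsilon n.$$

On $W$, use the maximum a posteriori decoder for the prior $\pi$. It can err only if $G(\boldsymbol Y)\ge0$. Changing one output letter changes $G$ by at most $2L_W$, so McDiarmid's inequality gives
$$\mathbb P[G(\boldsymbol Y)\ge0]\le\exp\Big\{-\frac{[-\phi(0)]_+^2}{2nL_W^2}\Big\}.$$
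The decoder does not depend on $\boldsymbol x$, and the lemma follows. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[3] E. N. Gilbert, "A comparison of signalling alphabets," *Bell Syst. Tech. J.*, vol. 31, 1952.

[4] R. R. Varshamov, "Estimate of the number of signals in error correcting codes," *Dokl. Akad. Nauk SSSR*, vol. 117, 1957.

[5] M. A. Tsfasman, S. G. Vlăduţ, and T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.*, vol. 109, 1982.

[6] A. Somekh-Baruch, J. Scarlett, and A. Guillén i Fàbregas, "Generalized random Gilbert-Varshamov codes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] L. V. Truong and A. Guillén i Fàbregas, "Generalized random Gilbert-Varshamov codes: Typical error exponent and concentration properties," arXiv preprint, Nov. 2022.

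[8] A. Barg and G. D. Forney, "Random codes: Minimum distances and error exponents," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] N. Merhav, "Error exponents of typical random codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] G. Zémor and G. D. Cohen, "The threshold probability of a code," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[11] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.

[12] F. Pernice, O. Sprumont, and M. Wootters, "List-decoding capacity implies capacity on the q-ary symmetric channel," in *Proc. STOC*, 2025.

[13] O. Alrabiah and V. Guruswami, "Binary code rate bounds via classical–quantum channels," arXiv:2608.09347, 2026.

[14] D. Kougang-Yombi and J. Hązła, "Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance," arXiv:2604.02994, 2026.

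[15] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[16] H. Zhang, "Primitivity and independent sets in direct products of vertex-transitive graphs," *J. Graph Theory*, vol. 67, 2011.

[17] M. O. Albertson and K. L. Collins, "Homomorphisms of 3-chromatic graphs," *Discrete Math.*, vol. 54, 1985.

[18] R. Ahlswede and G. Dueck, "Every bad code has a good subcode: A local converse to the coding theorem," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[19] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[20] "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

[21] J. H. Conway and N. J. A. Sloane, "Lexicographic codes: Error-correcting codes from game theory," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

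[22] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[23] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[25] A. Ashikhmin, A. Barg, and S. Vlăduţ, "Linear codes with exponentially many light vectors," *J. Combin. Theory Ser. A*, vol. 96, 2001.

[26] A. Garcia and H. Stichtenoth, "A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound," *Invent. Math.*, vol. 121, 1995.

[27] M. V. Burnashev, "Code spectrum and reliability function: Binary symmetric channel," arXiv:cs/0612032, 2006.

[28] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

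[29] E. Şaşoğlu, *Polar Coding Theorems for Discrete Systems*, Ph.D. thesis, EPFL, 2011.
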